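# The Price of Exact Coverage: Independent Tests, Noise Sensitivity, and Welfare Confidence Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Lee (2025) bound individual welfare losses by inverting Chatterjee's test one good at a time. Their box confidence set has asymptotically exact coverage because the tests for different goods become independent even when tastes are correlated. We determine what this property costs. Suppose that one test of asymptotic size $a$ is used for each of $K\ge2$ goods. Suppose also that, at one equicorrelated Gaussian copula and for all continuous marginals, the coverage of the box exceeds its value under independence by at most $\varepsilon_n$. If $\varepsilon_n\to0$ at most polynomially fast, then in an identified model with a smooth residual–instrument copula, the smallest possible expected length of a side of the box is
$$\{2(1-a)+o(1)\}\sqrt{\log(1/\varepsilon_n)/(nJ)},$$
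where $J$ is an explicit reweighting of the Fisher information. Randomized rank tests attain the constant. In such models no choice of test gives both exact coverage and root-$n$ bounds, and intersecting with a 2SLS interval is asymptotically worse than using 2SLS alone. If the goods use different statistics that are asymptotically independent and normal at every correlation, their efficiencies sum to at most one.

## 1 Introduction

Bounds on a consumer's welfare loss are only as informative as the confidence set behind them. Feng and Lee (2025; henceforth FL) build such a set for a quasilinear demand system. They invert the independence test of Chatterjee (2021) for each good and take the Cartesian product. Their main asymptotic result is that the statistics for different goods are asymptotically independent, even when tastes and instruments are highly correlated across goods. The box therefore has exact limiting coverage with a fixed critical value. FL treat the low power of the test as a separate drawback and propose to repair it by intersecting with an estimation-based interval.

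This paper asks how far the power can be raised, by any choice of test, without giving up exact coverage. Call the excess of the box's coverage over its value under independence the *coverage gap*. We measure it at one reference dependence structure, an equicorrelated Gaussian copula with correlation $\rho\in(0,1)$. Suppose the same test is used for all goods and has gap at most $\varepsilon_n$, where $\varepsilon_n\to0$ and $\log(1/\varepsilon_n)=O(\log n)$. Under a smoothness condition, we show that the test has no power against parameter values within $(1-\eta)r_n$ of the truth, for any $\eta>0$, where
$$
r_n=\sqrt{\frac{\log(1/\varepsilon_n)}{nJ}},\qquad J=\sum_{j\ge1}\kappa(\rho^j)\,\|\ell^{(j)}\|^2,\qquad \kappa(q)=\frac{\operatorname{arccosh}(1/q)}{2\sqrt{1-q^2}}. \tag{1.1}
$$
Here $\ell^{(j)}$ is the component of Hermite degree $j$ of the score of the residual–instrument copula. Under identification, we construct rank tests that match this radius, including the constant. For example, a gap of $1/n$ permits bounds of width $\sqrt{\log n/n}$ and no smaller order.

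The reason for the trade-off is that the data on one good are a noisy copy of the data on another. A test whose two decisions are nearly independent must ignore every feature of the sample that survives the noise, and the score is such a feature. This argument rules out root-$n$ power but does not give the right constant. For that we extend the power function to complex alternatives and apply the three-lines theorem. The matching test is a quadratic rank test with a small oscillating correction that cancels most of its covariance across goods.

We also examine two possible ways around the bound. The first is FL's intersection approach. In smooth models, for any test with a vanishing gap, the intersection has larger limiting expected length than the estimation-based interval of the same coverage. The second is to use different statistics for different goods. Root-$n$ power is then possible, but the efficiencies sum to at most one, as they do under sample splitting.

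Two lines of work are closest to ours. The first studies the power of Chatterjee's test. Shi, Drton and Han (2022) and Cao and Bickel (2020) show that it has no power against smooth root-$n$ alternatives. Bickel (2022) extends this to a family of statistics built from adjacent ranks, and Auddy, Deb and Nandy (2024) find a detection boundary of $n^{-1/4}$ in smooth families. Lin and Han (2023) and Azadkia and Dette (2026) obtain faster rates with modified statistics. Those results concern statistics of a particular form. Our lower bound assumes nothing about the form of the test and derives low power from FL's independence property itself.

The second line is noise sensitivity. The equivalence between decorrelation under noise and vanishing low-degree coefficients is due to Benjamini, Kalai and Schramm (1999), and it underlies our Lemma A.7. Mossel and Neeman (2018) relate Gaussian noise stability to correlation with half-spaces. The Cauchy–Schwarz step in Lemma A.2 is familiar from the low-degree likelihood ratio method (Kunisky, Wein and Bandeira, 2019). Polyanskiy, Suresh and Wu (2017) use the three-lines theorem to interpolate between two bounds in an estimation problem. To our knowledge, the trade-off (1.1) and the test that attains it are new.

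Section 2 defines the gap and states the assumptions. Section 3 gives the lower bound and the matching test. Section 4 treats intersection and good-specific statistics, and Section 5 concludes. All proofs are in the Appendix.

## 2 Box Confidence Sets and the Coverage Gap

Fix $K\ge2$. In FL's model, the price $P_k$, consumption $Y_k>0$ and unobserved taste $W_k$ for good $k$ satisfy
$$W_k=P_k-\theta_k/Y_k .$$
The vector of tastes is independent of the vector of instruments $(Z_1,\dots,Z_K)$. We observe $n$ i.i.d. copies of the prices, quantities and instruments. Each $\theta_k$ is interior to a compact interval $\Theta_k\subset(0,\infty)$.

A *test* is a measurable function $\phi_n:(\mathbb R^2)^n\to[0,1]$ that gives the probability of rejecting independence. Let $U_1,\dots,U_K$ be uniform on $(0,1)$, independent of each other and of the data. Define
$$
CS_k=\left\{\theta'\in\Theta_k:\ U_k>\phi_n\big((P_{k,i}-\theta'/Y_{k,i},\,Z_{k,i})_{i\le n}\big)\right\}.
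$$
The box is $CS_1\times\dots\times CS_K$. FL take $\phi_n=1\{\sqrt{n/0.4}\,\xi_n>z_{1-a}\}$, where $\xi_n$ is Chatterjee's coefficient, $z_p=\Phi^{-1}(p)$ and $a=1-(1-\alpha)^{1/K}$.

### 2.1 The Coverage Gap

Fix $\rho\in(0,1)$ and $a\in(0,1)$. For continuous distribution functions $F$ and $G$, the *reference design* is
$$W_k=F^{-1}(\Phi(A_k)),\qquad Z_k=G^{-1}(\Phi(A_k')),$$
where $A$ and $A'$ are independent normal vectors with standard marginals and all correlations equal to $\rho$. With $K=3$ and $\rho=0.5$, this is the copula in FL's first simulation. Let $a_n(F,G)$ be the size of the test, and let
$$
\Delta_n(F,G)=\Pr(\theta_k\in CS_k\text{ for all }k)-\{1-a_n(F,G)\}^K .
$$
We call a sequence of tests **$\varepsilon_n$-exact** if
$$
\sup_{F,G}|a_n(F,G)-a|\to0\quad\text{and}\quad\sup_{F,G}\Delta_n(F,G)\le\varepsilon_n\ \text{ for all large }n.
$$

For a rank test, nothing depends on $(F,G)$. If its size is exactly $a=1-(1-\alpha)^{1/K}$, then $\Delta_n$ is the coverage of the box minus $1-\alpha$. By FL's Theorem 3.1 and Example 3.1, Chatterjee's test is $\varepsilon_n$-exact for some $\varepsilon_n\to0$.

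### 2.2 Assumptions

The length of $CS_k$ depends only on the data for good $k$, so we fix a good and drop its index. Write $|CS|$ for Lebesgue measure and $\operatorname{diam}CS$ for diameter, with $\operatorname{diam}\emptyset=0$. The residual at $\theta+h$ is $R_h=W-h/Y$.

**Assumption 1.** $Z$ has a continuous distribution function $G$. For each $\theta+h\in\Theta$, $R_h$ has a continuous distribution function $F_h$.

Define the normal scores
$$X_h=\big(\Phi^{-1}(F_h(R_h)),\ \Phi^{-1}(G(Z))\big).$$
Then $X_0$ has the standard normal law $\gamma$ on $\mathbb R^2$. Norms and inner products refer to $L^2(\gamma)$ unless stated otherwise. Let $g^{(j)}$ be the projection of $g$ on the Hermite polynomials of total degree $j$, and put
$$
Qg=\sum_{j\ge0}\rho^jg^{(j)},\qquad J(g)=\sum_{j\ge1}\kappa(\rho^j)\|g^{(j)}\|^2 .
$$
The function $\kappa$ decreases from $\infty$ to $1/2$ on $(0,1)$, and $\kappa(\rho^j)$ is of exact order $j$. Hence $J(g)$ is comparable to $\int|\nabla g|^2d\gamma$.

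**Assumption 2.** For small $h\neq0$, $X_h$ has density $1+h\ell_h$ with respect to $\gamma$. As $h\to0$:

- (i) $\ell_h\to\ell\ne0$ in $L^2(\gamma)$;
- (ii) $J:=J(\ell)<\infty$ and $J(\ell_h-\ell)\to0$.

**Assumption 3.** If $h\ne0$ and $\theta+h\in\Theta$, then $R_h$ and $Z$ are dependent.

Assumption 2 says that the copula is differentiable in the parameter, with Fisher information $\|\ell\|^2$. Assumption 3 is identification. It is needed only for the upper bound.

**Example 2.1.** Let $\log W$ and $Z$ be standard normal, and let $W$, $Z$ and a cost shock $V$ be independent. Let $B=B(Z,V)$ be positive and bounded, with a bounded continuous derivative in $Z$. Suppose $m(z)=\mathbb EB(z,V)$ is not constant. Take the endogenous price $P=W(1+\theta B)$, so that $Y=1/(WB)$, and choose $\Theta$ so that $1-hB$ is bounded away from zero. Then Assumptions 1–3 hold with $\ell(x,z)=-x\{m(z)-\mathbb EB\}$. See Appendix A.6.

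**Remark 2.1.** Assumption 2 excludes irregular models, such as uniform tastes with an exogenous price. From FL's simulations we borrow only the dependence structure across goods.

## 3 The Price of Asymptotic Independence

### 3.1 A Lower Bound

Let $r_n$ be as in (1.1).

**Theorem 3.1.** *Let $\varepsilon_n\to0$ with $\log(1/\varepsilon_n)=O(\log n)$. Under Assumptions 1 and 2, every $\varepsilon_n$-exact sequence of tests satisfies, for each $\eta\in(0,1)$,*
$$
\sup_{|h|\le(1-\eta)r_n}\big|\Pr(\theta+h\in CS)-(1-a)\big|\to0 .
$$
*Consequently, $\liminf_n\mathbb E|CS|/r_n\ge2(1-a)$.*

False values inside the radius $r_n$ are thus accepted as often as the true value. The test may be randomized, need not use ranks, and may be tailored to the distribution of the data.

### 3.2 A Test That Attains the Bound

Fix an integer $D$, a small $\eta>0$ and a large $M$. Put $\tau=(1+\eta)\log(1/\varepsilon_n)$. We identify functions on $(0,1)^2$ with functions on $\mathbb R^2$ through $\Phi$.

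Let $\mathcal P_D$ be the space of polynomials in $(u,v)$ that have degree at most $D$ in each variable and integrate to zero in each variable separately. Let $\Pi_D$ be the projection on $\mathcal P_D$. On this space, $\Pi_DQ\Pi_D$ has orthonormal eigenfunctions $p=(p_1,\dots,p_{D^2})$ with eigenvalues $q_m\in(0,1)$. If $s_i$ and $s_i'$ are the ranks of the residual and the instrument, define
$$
N=\frac1{\sqrt n}\sum_{i=1}^np(s_i/n,\,s_i'/n),\qquad \|x\|_\kappa^2=\sum_m\kappa(q_m)x_m^2 .
$$
Polynomial rank statistics of this kind appear in Kallenberg and Ledwina (1999). The weights and the correction below are specific to our problem.

Let $\chi_0$ be an infinitely differentiable function with values in $[0,1]$ that vanishes outside $[1+\eta,M+1]$ and equals one on $[1+2\eta,M]$. Put $\chi(x)=\chi_0(\|x\|_\kappa^2/\tau)$.

Let $\mathsf h_0,\mathsf h_1,\dots$ be the orthonormal Hermite functions in $L^2(\mathbb R,dx)$, and let $b_m=\operatorname{arccosh}(1/q_m)$. For a multi-index $\nu$, set
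$$
|\nu|_b=\sum_m\nu_mb_m,\qquad f_\nu(x)=\prod_m(\tanh b_m)^{-1/4}\,\mathsf h_{\nu_m}\!\big(x_m/\sqrt{\tanh b_m}\big).
$$
Remove the low modes of $\chi$:
$$
\bar\chi=\chi-\sum_{|\nu|_b\le\tau}f_\nu\int\chi f_\nu\,dx .
$$
The test is
$$
\phi_n=\begin{cases}1,&\|N\|_\kappa^2>M\tau,\\ a'+(1-a)(1-1/\tau)\,\bar\chi(N),&\text{otherwise,}\end{cases}\tag{3.1}
$$
where the constant $a'$ makes the size equal to $a$. This constant does not depend on $(F,G)$.

**Theorem 3.2.** *Let $\varepsilon_n\to0$ with $\log(1/\varepsilon_n)=O(\log n)$, and let Assumptions 1–3 hold. For every $\delta>0$ there are $D$, $\eta$ and $M$ such that (3.1) takes values in $[0,1]$ for large $n$ and has the following properties.*

- *(i) Its size is $a$. For large $n$, its gap is at most $\varepsilon_n$ at every reference correlation in $[0,\rho]$. With continuous marginals, the coverage of the box tends to $(1-a)^K$ under any dependence across goods.*
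- *(ii) $\limsup_n\mathbb E(\operatorname{diam}CS)/r_n\le2(1-a)(1+\delta)$.*

Since $|CS|\le\operatorname{diam}CS$, the optimal expected length is $\{2(1-a)+o(1)\}r_n$ under either notion of length. The test does not use $\ell$. The distribution of the data affects only how large $D$ must be.

Now let the price of this good alone rise by $\pi>0$, for a consumer with initial consumption $y>0$. FL's standardized welfare loss is
$$\mathrm{WL}(\theta)=(\theta/\pi)\log(1+\pi y/\theta),$$
which has a positive derivative. The bounds obtained from $CS$ are $\mathrm{WL}(\inf CS)$ and $\mathrm{WL}(\sup CS)$. We count their width as zero if $CS$ is empty.

**Corollary 3.1.** *Under the conditions of Theorem 3.2, the infimum over $\varepsilon_n$-exact sequences of*
$$\limsup_n\ \mathbb E(\text{width of the welfare bounds})/r_n$$
*equals $2(1-a)\,\mathrm{WL}'(\theta)$.*

**Remark 3.1.** Neither of the obvious arguments gives the right constant. Suppose $\ell$ has pure degree $j$, and let $q=\rho^j$. The Cauchy–Schwarz inequality alone gives Theorem 3.1 with $1/q$ in place of $\kappa(q)$. An uncorrected threshold on a normal score statistic gives $1/(1+q)$, because two standard normals with correlation $q$ both exceed $x$ with probability $\exp\{-(1+o(1))x^2/(1+q)\}$. At $q=1/4$, these two values are $4$ and $0.8$, whereas $\kappa(q)\approx1.07$.

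**Remark 3.2.** We use (3.1) to establish sharpness and do not recommend it for applications. Near the true value, it rejects almost entirely through $U_k$. The next section shows that every test with a vanishing gap behaves like a coin toss relative to root-$n$ estimators.

## 4 Intersection and Good-Specific Statistics

### 4.1 Intersection with an Estimation-Based Interval

Suppose an estimator satisfies
$$
\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^ng(W_i,Z_i)+o_p(1),\qquad \mathbb Eg=0,\quad \mathbb Eg^2=\sigma^2\in(0,\infty),
$$
and let $\hat\sigma$ be consistent for $\sigma$. Single-equation 2SLS is an example, under its usual conditions. Following FL, for $c>0$ define
$$CS^{inter}=CS\cap[\hat\theta-c\hat\sigma/\sqrt n,\ \hat\theta+c\hat\sigma/\sqrt n].$$

**Theorem 4.1.** *Let Assumptions 1 and 2(i) hold, and let the tests be $\varepsilon_n$-exact for some $\varepsilon_n\to0$.*

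- *(i) For every real $t$, $\Pr(\theta+t/\sqrt n\in CS)\to1-a$, and this event is asymptotically independent of $\sqrt n(\hat\theta-\theta)$. Moreover, $\sqrt n\,\mathbb E|CS|\to\infty$.*
- *(ii) The coverage of $CS^{inter}$ tends to $1-\alpha':=(1-a)\{2\Phi(c)-1\}$, and*
$$
\liminf_n\sqrt n\,\mathbb E|CS^{inter}|\ \ge\ 2\sigma(1-a)c\ >\ 2\sigma z_{1-\alpha'/2}.
$$

The last expression is the limiting rescaled length of the estimation-based interval with the same coverage. With FL's equal split $1-a=2\Phi(c)-1$ and $\alpha'=0.05$, the intersection is at least 11% longer.

The theorem applies to Chatterjee's test and to any replacement that keeps FL's joint limit. It is an asymptotic statement for smooth models and does not exclude gains in small samples or irregular designs.

### 4.2 Different Statistics for Different Goods

Using disjoint subsamples for different goods makes their tests exactly independent. The next result shows that, among asymptotically normal statistics, this cannot be improved.

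Suppose all goods share one marginal model. Let $T_{k,n}$ be a function of the $n$ normal scores for good $k$, such as a rank statistic. It need not be symmetric in the observations. Suppose that, at $\theta+t/\sqrt n$, it converges in distribution to $\mathcal N(t\beta_k,1)$ for every $t$. Its Pitman efficiency is $\mathrm{eff}_k=\beta_k^2/\|\ell\|^2$.

**Proposition 4.1.** *Let Assumptions 1 and 2(i) hold. If $(T_{1,n},\dots,T_{K,n})$, evaluated at the true parameters, converges to $\mathcal N(0,I_K)$ in the reference design for every $\rho\in(0,1)$, then*
$$\mathrm{eff}_1+\dots+\mathrm{eff}_K\le1 .$$
*Any positive efficiencies with sum less than one can be attained or exceeded by rank statistics computed on disjoint subsamples.*

## 5 Conclusion

In smooth models, the independence across goods that makes FL's box exact also forces low power. When one test is used for all goods and the gap vanishes at most polynomially fast, (1.1) is the exact rate of exchange between the two.

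The cost comes from insisting on exact coverage with tests run separately for each good. A researcher who wants root-$n$ bounds can accept a conservative box or calibrate the tests jointly, as Olivares, Olma and Wilhelm (2026) do for maxima of Chatterjee's statistics. We have kept $K$ fixed and have not determined the sharp constant for gaps that vanish faster than every power of $n$.

## Appendix A Proofs

For a square-integrable function $\psi$ on $(\mathbb R^2)^n$ with the measure $\gamma^{\otimes n}$, define
$$S(\psi)=\sum_{j\ge1}\rho^j\|\psi^{(j)}\|^2 .$$
This is $\operatorname{Cov}\{\psi(X),\psi(X')\}$, where $X$ and $X'$ are standard normal arrays whose corresponding entries have correlation $\rho$. The map $\sqrt S$ is a seminorm bounded by the $L^2$ norm. Given $(F,G)$, we regard a test as a function of the normal scores. Constants $c$ and $C$ do not depend on $n$ and may change from line to line.

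### A.1 Proof of Theorem 3.1

**Lemma A.1.** $(K-1)(1-a_n)^{K-2}S(\phi_n)\le\Delta_n\le\binom K2S(\phi_n)$.

*Proof.* Write the normal scores for good $k$ as $\sqrt\rho\,\Xi_0+\sqrt{1-\rho}\,\Xi_k$, with independent standard normal arrays $\Xi_0,\dots,\Xi_K$. Given $\Xi_0$, the $K$ decisions are i.i.d. Their conditional acceptance probability $w\in[0,1]$ has mean $\bar w=1-a_n$ and variance $S(\phi_n)$. Thus $\Delta_n=\mathbb Ew^K-\bar w^K$. Take expectations in
$$
w^K-\bar w^K-K\bar w^{K-1}(w-\bar w)=(w-\bar w)^2\sum_{j=0}^{K-2}(j+1)\bar w^jw^{K-2-j}.
$$
The sum lies between $(K-1)\bar w^{K-2}$ and $\binom K2$. ∎

For a real $\psi$ with mean zero and $|\psi|\le1$, and a complex integrable $g$ on $\mathbb R^2$, define
$$
H(g)=\int\psi(x_1,\dots,x_n)\prod_{i=1}^n\{1+g(x_i)\}\,d\gamma^{\otimes n}.
$$
If $\psi=\phi_n-a_n(F_h,G)$, with the test expressed in the normal scores for $(F_h,G)$, then
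$$
\Pr(\theta+h\in CS)=1-a_n(F_h,G)-H(h\ell_h).\tag{A.1}
$$
For an $\varepsilon_n$-exact sequence, Lemma A.1 gives $S(\psi)\le C\varepsilon_n$ uniformly in $h$.

**Lemma A.2.** *For a complex polynomial $g$ with mean zero,*
$$
|H(g)|\le\sqrt{S(\psi)}\,\exp\Big\{\frac n2\sum_j\rho^{-j}\|g^{(j)}\|^2\Big\},\tag{A.2}
$$
$$
|H(g)|\le\exp\Big\{\frac n2\|\operatorname{Im}g\|^2+n\|g\|_3^3\Big\}.\tag{A.3}
$$

*Proof.* Apply the Cauchy–Schwarz inequality to the Hermite coefficients, with weights $\rho^j$ on $\psi$ and $\rho^{-j}$ on the product. The weighted squared norm of the product is $(1+\sum_j\rho^{-j}\|g^{(j)}\|^2)^n$. This gives (A.2).

For $z=x+iy$, we claim that
$$|1+z|\le1+x+y^2/2+|z|^3 .$$
If $|z|\le1/2$, this follows from $|1+z|-(1+x)=y^2/(|1+z|+1+x)\le y^2/\{2(1-|z|)\}$. Otherwise, use $|1+z|\le1+x+|z|^2/2$. Now (A.3) follows from $|H(g)|\le(\int|1+g|\,d\gamma)^n$. ∎

Put $L_j=\operatorname{arccosh}(\rho^{-j})$. Then $\rho^{-j}=\cosh L_j$, $\kappa(\rho^j)=L_j/(2\tanh L_j)$, and $L_j$ is of order $j$. We use Gaussian hypercontractivity in the form $\|g\|_3\le2^{d/2}\|g\|$ for real polynomials of degree at most $d$ (Janson, 1997, Theorem 5.10).

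**Lemma A.3.** *Let $g$ be a real polynomial with mean zero and degree at most $d$. If $0<s\le1/2$ and $sL_d\le1$, then*
$$
\log|H(g)|\le s\Big\{\log S(\psi)+\frac{e^{2sL_d}}{1-s}\,nJ(g)\Big\}+Cn\,2^{3d/2}\|g\|^3,
$$
*where $C$ depends only on $\rho$.*

*Proof.* For complex $\zeta$, let
$$
g_\zeta=\sum_{j=1}^d\frac{\sinh(L_j\zeta)}{\sinh((1-s)L_j)}\,g^{(j)},\qquad w_j=\frac{\|g^{(j)}\|^2}{\sinh^2((1-s)L_j)},
$$
$$
v(\zeta)=\frac n4\sum_{j=1}^dw_j\cosh L_j\,\big\{\cosh L_j-\cosh(L_j(2\zeta-1))\big\}.
$$
Then $g_{1-s}=g$. The function $H(g_\zeta)e^{-v(\zeta)}$ is entire and is bounded on the strip $1/2\le\operatorname{Re}\zeta\le1$.

On the line $\zeta=1/2+it$, we have $|\sinh(L_j\zeta)|^2=(\cosh L_j-\cos2L_jt)/2$. Hence
$$\frac n2\sum_j\rho^{-j}\|g_\zeta^{(j)}\|^2=\operatorname{Re}v(\zeta).$$
By (A.2), $|H(g_\zeta)e^{-v(\zeta)}|\le\sqrt{S(\psi)}$ on this line.

On the line $\zeta=1+it$, we have $\operatorname{Im}\sinh(L_j\zeta)=\cosh L_j\sin L_jt$. Hence
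$$\frac n2\|\operatorname{Im}g_\zeta\|^2=\operatorname{Re}v(\zeta).$$
Integrating $\coth x\le1+1/x$ gives
$$
\frac{\sinh L_j}{\sinh((1-s)L_j)}\le\frac{e^{sL_j}}{1-s}.\tag{A.4}
$$
Since $|\sinh(L_j\zeta)|\le\cosh L_j\le\coth(L_1)\sinh L_j$, it follows that $\|g_\zeta\|\le C\|g\|$. Apply hypercontractivity to the real and imaginary parts of $g_\zeta$. By (A.3), $\log|H(g_\zeta)e^{-v(\zeta)}|\le Cn2^{3d/2}\|g\|^3$ on this line.

The three-lines theorem at $\zeta=1-s$ puts weight $2s$ on the first line and $1-2s$ on the second. Therefore
$$\log|H(g)|\le s\log S(\psi)+v(1-s)+Cn2^{3d/2}\|g\|^3 .$$
Finally, by (A.4) and $\sinh x\le xe^x$,
$$
v(1-s)=\frac n2\sum_j\|g^{(j)}\|^2\,\frac{\cosh L_j\,\sinh(sL_j)}{\sinh((1-s)L_j)}\le\frac{se^{2sL_d}}{1-s}\,nJ(g).\qquad∎
$$

*Proof of Theorem 3.1.* Put $\lambda_n=\log(1/\varepsilon_n)$. Take any nonzero sequence with $|h_n|\le(1-\eta)r_n$, and let $g_n=h_n\ell_{h_n}$. By Assumption 2,
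$$nJ(g_n)\le\{(1-\eta)^2+o(1)\}\lambda_n .$$
By (A.1), it suffices to show that $H(g_n)\to0$.

*Step 1: truncation.* By Assumption 2(ii), after discarding finitely many $n$,
$$t(d):=\sup_n\sum_{j>d}\kappa(\rho^j)\|\ell_{h_n}^{(j)}\|^2\to0\quad\text{as }d\to\infty .$$
Let
$$d_n=\Big\lceil\lambda_n\max\big\{\lambda_n^{-1/2},\ t(\sqrt{\lambda_n})^{1/2}\big\}\Big\rceil,$$
and let $\tilde g_n$ be the part of $g_n$ of degree at most $d_n$. Then $d_n=o(\lambda_n)$, so $d_n=o(\log n)$. Moreover,
$$
n\|g_n-\tilde g_n\|^2\le C\lambda_nt(d_n)/d_n\to0,\qquad \|\tilde g_n\|_3\le2^{d_n/2}\|g_n\|\le n^{-1/2+o(1)} .
$$

*Step 2: the truncation error.* Let $\mathcal A=\{|\tilde g_n|\le1/2\}$, and put
$$f=1+g_n,\qquad \tilde f=1+\tilde g_n,\qquad f^*=\tilde f\,1_{\mathcal A}.$$
We have $\int_{\mathcal A^c}(1+|\tilde g_n|)\,d\gamma\le C\|\tilde g_n\|_3^3=o(1/n)$. Thus $\int|\tilde f|\,d\gamma$ and $\int f^*d\gamma$ are both $1+o(1/n)$, and
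$$\|\tilde f^{\otimes n}-f^{*\otimes n}\|_1=\Big(\int|\tilde f|\,d\gamma\Big)^n-\Big(\int f^*d\gamma\Big)^n\to0 .$$
Also,
$$
\int(\sqrt f-\sqrt{f^*})^2d\gamma\le2\|g_n-\tilde g_n\|^2+\int_{\mathcal A^c}(1+|\tilde g_n|)\,d\gamma+\|g_n-\tilde g_n\|\,\gamma(\mathcal A^c)^{1/2}=o(1/n).
$$
Hellinger affinities multiply under products, so $\|f^{\otimes n}-f^{*\otimes n}\|_1\to0$. Hence $H(g_n)-H(\tilde g_n)\to0$.

*Step 3: interpolation.* Take $s_n=(d_n\lambda_n)^{-1/2}$. Then $s_nL_{d_n}\to0$ and $s_n\lambda_n\to\infty$. Lemma A.3 gives
$$
\log|H(\tilde g_n)|\le-s_n\lambda_n\{1-(1-\eta)^2-o(1)\}+n^{-1/2+o(1)}\to-\infty .
$$
This proves the first claim. The second follows from $\mathbb E|CS|=\int\Pr(\theta+h\in CS)\,dh$ (Pratt, 1961), on letting $\eta\downarrow0$. ∎

### A.2 Proof of Theorem 3.2

Constants here may depend on $D$, $\eta$ and $M$. We use Mehler's formula: for $t>0$,
$$
\sum_je^{-jt}\mathsf h_j(x)\mathsf h_j(y)=\frac1{\sqrt{\pi(1-e^{-2t})}}\exp\Big\{-\frac{(x^2+y^2)\cosh t-2xy}{2\sinh t}\Big\}.\tag{A.5}
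$$
We also use $|\mathsf h_j|\le1$, and the fact that $x\mathsf h_j$ and $\mathsf h_j'$ are combinations of $\mathsf h_{j\pm1}$ with coefficients at most $\sqrt{j+1}$. These facts imply that each Schwartz seminorm of $\bar\chi$ is bounded by a power of $\tau$.

**Lemma A.4.** $\sup_x|\bar\chi(x)-\chi(x)|\le Ce^{-c\tau}$.

*Proof.* Use (A.5) on the diagonal in each coordinate, with $t=sb_m$. This gives
$$
f_\nu(x)^2\le C_s\exp\Big\{s|\nu|_b-\sum_mx_m^2\,\frac{\tanh(sb_m/2)}{\tanh b_m}\Big\}.
$$
Since $\kappa(q_m)=b_m/(2\tanh b_m)$, we can fix $s$ so small that the sum is at least $s\|x\|_\kappa^2/(1+\eta/2)$. On the support of $\chi$, we have $\|x\|_\kappa^2\ge(1+\eta)\tau$. Hence $|f_\nu|\le Ce^{-c\tau}$ there whenever $|\nu|_b\le\tau$. The volume of the support and the number of such $\nu$ are both polynomial in $\tau$, and the $f_\nu$ are uniformly bounded. ∎

**Lemma A.5.** *Let $N$ and $N'$ be the statistics for two goods at the true parameters in the reference design. Then $\mathbb E\{\bar\chi(N)\bar\chi(N')\}=o(\varepsilon_n)$.*

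*Proof.* *Step 1: cumulants.* Write each normalized rank as an average of indicators. Each coordinate of $(N,N')$ is then $\sqrt n$ times a V-statistic of order $r=2D+1$ with a bounded kernel.

The Hoeffding decomposition gives $N=n^{-1/2}\sum_ip(X_{0,i})$ plus a remainder of $L^2$ norm $O(n^{-1/2})$. Estimating the ranks contributes no linear term, because $p$ integrates to zero in each variable. Thus $(N,N')$ has mean $O(n^{-1/2})$ and covariance $\Sigma+O(n^{-1/2})$, where
$$\Sigma=\begin{pmatrix}I&\operatorname{diag}(q_m)\\ \operatorname{diag}(q_m)&I\end{pmatrix}.$$

We use the following bound (Féray, Méliot and Nikeghbali, 2020, Theorem 5 of the arXiv version). If a sum of $n_1$ variables, each bounded by $n_2$, has a dependency graph with maximal degree less than $n_3$, then its $j$th cumulant is at most $n_1(2n_3)^{j-1}j^{j-2}n_2^j$ in absolute value.

For a unit linear combination of $(N,N')$, we can take $n_1=n^r$, $n_2=Cn^{1/2-r}$ and $n_3=Cn^{r-1}$. Its $j$th cumulant is therefore at most $C^jj!\,n^{1-j/2}$.

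*Step 2: expansion.* For $|\omega|\le n^{1/10}$, the cumulant series converges, and the characteristic function of $(N,N')$ equals
$$\exp\Big\{-\omega'\Sigma\omega/2+\sum_{j\ge1}e_{n,j}(\omega)\Big\}.$$
Here $e_{n,j}$ is a homogeneous polynomial of degree $j$, and
$$|e_{n,j}(\omega)|\le C^jn^{-\max(1,\,j-2)/2}|\omega|^j .$$
In particular, the sum is $O(n^{-1/5})$.

Fix $A>0$. Truncate this sum and then the exponential series, each at a sufficiently high fixed order. On the ball $|\omega|\le n^{1/10}$, the characteristic function is then $e^{-\omega'\Sigma\omega/2}$ times a polynomial, up to a uniform error $O(n^{-A-1})$. The degree and coefficients of the polynomial are bounded in $n$.

The Fourier transform of $\bar\chi\otimes\bar\chi$ has $L^1$ norm at most $C\tau^C$. Its $L^1$ norm outside the ball is $O(\tau^Cn^{-A-1})$, by the seminorm bounds. Since $\tau=O(\log n)$, Fourier inversion yields
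$$
\mathbb E\{\bar\chi(N)\bar\chi(N')\}=\iint\bar\chi(x)\bar\chi(y)\,\mathsf P_n(x,y)\,\gamma_\Sigma(x,y)\,dx\,dy+O(n^{-A}).\tag{A.6}
$$
Here $\gamma_\Sigma$ is the $\mathcal N(0,\Sigma)$ density, and $\mathsf P_n$ is a polynomial with bounded degree and coefficients.

*Step 3: cancellation.* Apply (A.5) with $t=b_m$ in each coordinate. Since $q_m=1/\cosh b_m$ and $1-q_m^2=\tanh^2b_m$, we obtain
$$
\gamma_\Sigma(x,y)=C\sum_\nu e^{-|\nu|_b}f_\nu(x)f_\nu(y).
$$
The $f_\nu$ are orthonormal in $L^2(dx)$, and $\bar\chi$ is orthogonal to those with $|\nu|_b\le\tau$. Its product with a monomial of bounded degree is therefore orthogonal to those with $|\nu|_b\le\tau-C$. That product has $L^2(dx)$ norm at most $C\tau^C$.

By the Cauchy–Schwarz inequality, the integral in (A.6) is at most $C\tau^Ce^{-\tau}=o(\varepsilon_n)$ in absolute value. Choose $A$ so large that $n^{-A}=o(\varepsilon_n)$. ∎

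Let $N(h)$ be the statistic computed from $R_h$. Put $\mu(h)=\mathbb Ep(F_h(R_h),G(Z))$ and $J_D=\|\langle\ell,p\rangle\|_\kappa^2$.

**Lemma A.6.**

- *(i) There are variables $\Gamma_n$ with $\Pr(\Gamma_n>t)\le Ce^{-ct^2}$ such that $\sup_h\|N(h)-\sqrt n\,\mu(h)\|_\kappa\le\Gamma_n$. The constants depend only on $D$ and $\rho$.*
- *(ii) $\liminf_{D\to\infty}J_D\ge J$.*
- *(iii) For large $D$, $\|\mu(h)\|_\kappa\ge c|h|$ whenever $\theta+h\in\Theta$, and $\|\mu(h)\|_\kappa/|h|\to\sqrt{J_D}$ as $h\to0$.*

*Proof.* (i) Consider the products of a half-plane in $(P,1/Y)$ with a half-line in $Z$, allowing either factor to be the whole space. They form a Vapnik–Chervonenkis class. The supremum of the absolute empirical process over this class has bounded expectation (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). It has a sub-Gaussian tail by McDiarmid's (1989) inequality.

This supremum bounds $\sqrt n$ times the error in replacing the normalized ranks by $F_h(R_h)$ and $G(Z)$, and $p$ is Lipschitz. It also bounds the empirical process at each monomial $F_h(R_h)^jG(Z)^l$, because such a monomial is a mixture of indicators from the class. Take $\Gamma_n$ to be a multiple of this supremum.

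(ii) The closure of $\bigcup_D\mathcal P_D$ consists of the functions with zero conditional mean given either coordinate. It is invariant under $Q$. It contains $\ell$, because $X_h$ has standard normal marginals. On this space, $\Pi_DQ\Pi_D\to Q$ strongly.

For finite $\Lambda$, the function $\kappa_\Lambda=\min(\kappa,\Lambda)$ extends continuously to $[0,1]$. Therefore
$$
J_D\ge\big\langle\Pi_D\ell,\ \kappa_\Lambda(\Pi_DQ\Pi_D)\,\Pi_D\ell\big\rangle\to\langle\ell,\kappa_\Lambda(Q)\ell\rangle .
$$
The limit increases to $J$ as $\Lambda\to\infty$.

(iii) Assumption 2(i) gives $\mu(h)=h\langle\ell,p\rangle+o(h)$. Thus $\mu(h)\ne0$ on a punctured neighborhood of zero for some $D$, and hence for all larger $D$.

Under Assumption 1, $F_h(R_h)$ is almost surely continuous in $h$, so $\mu$ is continuous. A copula is determined by its moments. By Assumption 3, each $h\ne0$ therefore has $\mu(h)\neq0$ for some $D$. The open sets $\{h:\mu(h)\ne0\}$ increase with $D$, so compactness of $\Theta$ finishes the proof. ∎

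*Proof of Theorem 3.2.* By Lemma A.6(i) at $h=0$, we can choose $M$ so that, under the null, $\Pr(\|N\|_\kappa^2>M\tau)\le\varepsilon_n^2$ for large $n$. By Lemma A.5,
$$\{\mathbb E\bar\chi(N)\}^2+S(\bar\chi(N))=o(\varepsilon_n),$$
and both terms are nonnegative.

It follows that $a'=a+O(\sqrt{\varepsilon_n})=a+o(1/\tau)$. Together with Lemma A.4, this shows that $0\le\phi_n\le1$ for large $n$. The seminorm property gives
$$\sqrt{S(\phi_n)}\le\sqrt{S(\bar\chi(N))}+C\varepsilon_n=o(\sqrt{\varepsilon_n}).$$
Since $S$ increases with the correlation, Lemma A.1 proves the claim about the gap. Under the null, $N=O_p(1)$ and $\tau\to\infty$, so $\phi_n\to a$ in probability for each good. The coverage therefore tends to $(1-a)^K$ under any dependence. This proves (i).

For (ii), there is a sequence $\delta_n\to0$ such that $\phi_n\ge a-\delta_n$ everywhere, and $\phi_n\ge1-\delta_n$ when $\|N\|_\kappa^2\ge(1+2\eta)\tau$. There are three cases for the randomization variable $U$.

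- If $U\le a-\delta_n$, then $CS$ is empty.
- If $a-\delta_n<U\le1-\delta_n$, every accepted $h$ satisfies $\sqrt n\|\mu(h)\|_\kappa\le\sqrt{(1+2\eta)\tau}+\Gamma_n$.
- If $U>1-\delta_n$, every accepted $h$ satisfies $\sqrt n\|\mu(h)\|_\kappa\le\sqrt{M\tau}+\Gamma_n$.

In all cases, Lemma A.6(iii) gives
$$
\sup\{|h|:\theta+h\in CS\}\le C(\sqrt\tau+\Gamma_n)/\sqrt n,\tag{A.7}
$$
with the supremum read as zero for the empty set. The third case and the event $\Gamma_n>\tau^{1/4}$ thus contribute $o(r_n)$ to the expected diameter.

The second case has probability $1-a$. In that case, when $\Gamma_n\le\tau^{1/4}$, Lemma A.6(iii) bounds the diameter by $\{2+o(1)\}\sqrt{(1+2\eta)\tau/(nJ_D)}$. Hence
$$
\limsup_n\frac{\mathbb E(\operatorname{diam}CS)}{r_n}\le2(1-a)\sqrt{(1+\eta)(1+2\eta)J/J_D}.
$$
Take $\eta$ small and $D$ large, and use Lemma A.6(ii). ∎

### A.3 Proof of Corollary 3.1

The width is at least $\int_{CS}\mathrm{WL}'(\theta')\,d\theta'$. The lower bound follows from the first claim of Theorem 3.1 and the continuity of $\mathrm{WL}'$.

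For the test (3.1), the function $\mathrm{WL}'$ is Lipschitz on $\Theta$. By (A.7), the expected width is at most $\mathrm{WL}'(\theta)\,\mathbb E(\operatorname{diam}CS)+O(\tau/n)$. Since $\tau/n=o(r_n)$, Theorem 3.2 gives the upper bound. ∎

### A.4 Proof of Theorem 4.1

**Lemma A.7.** *Let $H_n$ be defined from centered functions $\psi_n$ with $|\psi_n|\le1$ and $S(\psi_n)\to0$. Suppose $\sqrt n\,g_n$ converges in complex $L^2(\gamma)$ and $\int g_n\,d\gamma=O(1/n)$. Then $H_n(g_n)\to0$.*

*Proof.* Dividing each factor $1+g_n$ by its mean changes the product by a bounded factor. We may therefore assume that $g_n$ has mean zero. Let $g_\infty=\lim\sqrt n\,g_n$, and let $w$ be a centered polynomial. Then
$$
\Big\|\prod_i\{1+g_n(x_i)\}-\prod_i\{1+w(x_i)/\sqrt n\}\Big\|^2\to e^{\|g_\infty\|^2}+e^{\|w\|^2}-2\operatorname{Re}e^{\langle g_\infty,w\rangle}.
$$
The limit is arbitrarily small when $w$ is close to $g_\infty$. For each fixed $w$, (A.2) gives $H_n(w/\sqrt n)\to0$. ∎

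*Proof of Theorem 4.1.* Put $h_n=t/\sqrt n$, and let $\psi_n$ be the centered test in (A.1). Lemma A.7 with $g_n=h_n\ell_{h_n}$ gives $\Pr(\theta+h_n\in CS)\to1-a$. For $t=0$, read $h_n\ell_{h_n}$ as zero. Integrating over $t$ and applying Fatou's lemma gives $\sqrt n\,\mathbb E|CS|\to\infty$.

Next, let $b$ be a bounded, continuous, centered function on $\mathbb R^2$. Since $X_{h_n}\to X_0$ almost surely, a mean and variance calculation gives
$$
\frac1{\sqrt n}\sum_ib(X_{0,i})=\frac1{\sqrt n}\sum_ib(X_{h_n,i})-t\langle b,\ell\rangle+o_p(1).
$$
For real $\omega$, apply Lemma A.7 with
$$g_n=(1+h_n\ell_{h_n})e^{i\omega b/\sqrt n}-1 .$$
It shows that $\psi_n$, evaluated at the scores $X_{h_n,i}$, is asymptotically uncorrelated with $\exp\{i\omega n^{-1/2}\sum_ib(X_{h_n,i})\}$. By the preceding expansion, the same holds with $X_{0,i}$ in the exponent. Approximating the influence function of $\hat\theta$ in $L^2$ by such $b$, we obtain
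$$
\mathbb E\big[1\{\theta+h_n\in CS\}\,e^{i\omega\sqrt n(\hat\theta-\theta)}\big]\to(1-a)e^{-\omega^2\sigma^2/2}.
$$
Lévy's continuity theorem completes the proof of (i).

For a standard normal $\Xi$, it follows that
$$\Pr(\theta+t/\sqrt n\in CS^{inter})\to(1-a)\Pr(|\sigma\Xi-t|\le c\sigma).$$
Taking $t=0$ gives the coverage. The right side integrates over $t$ to $2\sigma(1-a)c$, so Fatou's lemma gives the first inequality in (ii). Strict concavity of $2\Phi-1$ on $[0,\infty)$ gives
$$2\Phi((1-a)c)-1>(1-a)\{2\Phi(c)-1\}=1-\alpha',$$
which is the second inequality. ∎

### A.5 Proof of Proposition 4.1

Fix $\rho$. Let $\Lambda_{k,n}$ be $n^{-1/2}$ times the sum of $\ell$ over the normal scores for good $k$. Along a subsequence, $(T_{k,n},\Lambda_{k,n})_{k\le K}$ converges jointly to some $(T_k,\Lambda_k)_{k\le K}$.

By Assumption 2(i), the log likelihood ratio for the scores at $h=t/\sqrt n$ is $t\Lambda_{k,n}-t^2\|\ell\|^2/2+o_p(1)$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) gives
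$$t\beta_k=\mathbb E\big[T_k\exp(t\Lambda_k-t^2\|\ell\|^2/2)\big].$$
Differentiating at $t=0$ yields $\beta_k=\mathbb E(T_k\Lambda_k)$.

The $T_k$ are orthonormal, and $\mathbb E(\Lambda_k-\Lambda_1)^2\le2\langle\ell,(I-Q)\ell\rangle$. Bessel's inequality for $\Lambda_1$ and the triangle inequality give
$$
\Big(\sum_k\beta_k^2\Big)^{1/2}\le\|\ell\|+\sqrt{2K\langle\ell,(I-Q)\ell\rangle}.
$$
The $\beta_k$ do not depend on $\rho$, and the last term tends to zero as $\rho\uparrow1$. This proves the inequality.

Conversely, give good $k$ a block containing a fraction $w_k$ of the observations, with the blocks disjoint. On that block, compute the linear rank statistic with score $\Pi_D\ell/\|\Pi_D\ell\|$. The $K$ statistics are independent. By the linear expansion in Lemma A.5 and Le Cam's third lemma, their efficiencies are $w_k\|\Pi_D\ell\|^2/\|\ell\|^2$. These tend to $w_k$ as $D\to\infty$. ∎

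### A.6 Verification of Example 2.1

We have $\log R_h=\log W+\Upsilon$, where $\Upsilon=\log(1-hB)=-hB+O(h^2)$. This gives Assumption 1. The normal characteristic function has no zeros, so $R_h$ is independent of $Z$ only if $\Upsilon$ is. For $h\neq0$ this would make $m$ constant, so Assumption 3 holds.

Let $y=y_h(x)$ be the $\Phi(x)$-quantile of $\log R_h$. Then $|y-x|\le C|h|$. The density of $X_h$ relative to $\gamma$, and the derivative of $y_h$, are
$$
\frac{\mathbb E(e^{\Upsilon y-\Upsilon^2/2}\mid Z=z)}{\mathbb Ee^{\Upsilon y-\Upsilon^2/2}}\qquad\text{and}\qquad y_h'(x)=\frac{e^{(y^2-x^2)/2}}{\mathbb Ee^{\Upsilon y-\Upsilon^2/2}}=1+O(|h|e^{C|x|}).
$$
A Taylor expansion shows that the density equals $1-hx\{m(z)-\mathbb EB\}$ plus a remainder. The remainder and its gradient are both $O(h^2e^{C|x|})$, uniformly in $z$. Since $m$ has a bounded derivative, both parts of Assumption 2 follow. ∎
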